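# Online Learning to Transport beyond Displacement Convexity: Minimax Regret via Brenier Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *Online Learning to Transport* (OLT) problem of Guo, Hur, Liang and Ryan, a player chooses probability measures and attains $\sqrt T$ regret against Lipschitz displacement convex losses. We determine how much of this guarantee survives when the losses are only $\lambda$-convex with $\lambda<0$. For measures on the $d$-dimensional cube, the minimax regret of randomized players is $\Theta(\sqrt T)$ for $d\le3$ and $\Theta(T^{1-2/d})$ for $d\ge5$. For $d=4$ it is $\sqrt T$ up to one logarithm. General methods give only $T^{1-1/d}$ for $d\ge3$. Our lower bound holds for smooth i.i.d. losses, and we also find the dependence on small $|\lambda|$ and on the number of particles. The upper bound rests on a stability inequality: for $d\ge2$, every Lipschitz displacement convex functional is Lipschitz in the uniform norm of the Brenier potential. This halves the entropy exponent of the decision space.

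## 1 Introduction

Regret bounds in online learning have two standard sources. One is convexity, which gives dimension-free bounds through gradient descent (Zinkevich, 2003). The other is the metric entropy of the decision set, which controls Lipschitz losses through chaining (Rakhlin et al., 2015; Cesa-Bianchi et al., 2017). When the decisions are probability measures on $\Omega=[0,1]^d$, with the Wasserstein distance $W_2$ and $d\ge3$, the two give very different rates:

$$
\underbrace{O(\sqrt T)}_{\text{Lipschitz and displacement convex}}\qquad\text{and}\qquad\underbrace{O(T^{1-1/d})}_{\text{Lipschitz only}}. \tag{1}
$$

The first rate is due to Guo et al. (2022). They emphasize that losses in resource allocation are often non-convex, and they treat non-convex potentials under conditions that link consecutive losses. They also propose studying $\lambda$-convex losses, with faster rates for $\lambda>0$ in mind. We study the other sign, $\lambda=-\kappa<0$, which measures how far the $\sqrt T$ bound can be pushed beyond convexity.

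Let $\mathfrak E(L,\kappa)$ be the class of $L$-Lipschitz, $(-\kappa)$-convex functionals on Wasserstein space. An adversary fixes $\mathcal E_1,\dots,\mathcal E_T\in\mathfrak E(L,\kappa)$. In round $t$,

- the player picks $\mu_t\in\mathcal P(\Omega)$, possibly at random;
- the player pays $\mathcal E_t(\mu_t)$ and then observes $\mathcal E_t$.

The minimax regret is

$$
R_T(L,\kappa)=\inf_{\text{player}}\ \sup_{\mathcal E_1,\dots,\mathcal E_T}\Big\{\mathbb E\sum_{t=1}^T\mathcal E_t(\mu_t)-\min_{\nu\in\mathcal P(\Omega)}\sum_{t=1}^T\mathcal E_t(\nu)\Big\}.
$$

Our main result (Theorems 2 and 3) is that, for $0\le\kappa\le L$ and all $T\ge1$,

$$
R_T(L,\kappa)\asymp
\begin{cases}
L\sqrt T, & d\le3,\\[2pt]
L\sqrt T+L\,(\kappa T/L)^{1-2/d}, & d\ge5.
\end{cases} \tag{2}
$$

For $d=4$ the regret lies between $L\sqrt T$ and $L\sqrt T\log(2+T)$, up to constants. Thus in the plane and in space, any fixed amount of non-convexity leaves the $\sqrt T$ rate intact. From dimension five on, any fixed $\kappa>0$ destroys it. For $d\ge2$, restricting the player to $m$ particles adds a term of exact order $\kappa Tm^{-2/d}$ (Theorem 4).

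To explain the exponent, write each measure as $\mu_\psi=(\nabla\psi)_\#\rho$, where $\rho$ is a suitable reference measure and $\psi$ is convex. A Lipschitz functional varies by at most a multiple of $\|\nabla\psi-\nabla\varphi\|_{L^2(\rho)}$, which can be as large as $\|\psi-\varphi\|_\infty^{1/2}$. We show that for $d\ge2$ a displacement convex Lipschitz functional $F$ does much better:

$$
|F(\mu_\psi)-F(\mu_\varphi)|\le4\pi\sqrt d\;\mathrm{Lip}(F)\,\|\psi-\varphi\|_\infty. \tag{3}
$$

The reason is that $F$ has a subgradient with nonnegative divergence in these coordinates. An integration by parts then removes the derivative from $\psi-\varphi$. Convex potentials have entropy $\varepsilon^{-d/2}$ in the uniform norm, and this replaces the entropy $\varepsilon^{-d}$ behind (1).

**Related work.** Paris (2021) studies exponential weights for geodesically convex losses on metric spaces, including finite-dimensional subsets of Wasserstein space. Bayraktar et al. (2026) develop the continuous-time analysis of OLT for mean-field networks; their bounds in the non-convex case are linear in time. For Lipschitz losses on spaces of entropy $\varepsilon^{-d}$, the exponent $1-1/d$ appears in Kleinberg et al. (2019) in the stochastic case, and follows from the chaining bounds cited above in the adversarial case. We know of no better sublinear bound for $\mathfrak E(L,\kappa)$ with $\kappa>0$, and of no earlier lower bound above $\sqrt T$.

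Several of our tools are borrowed. Cavagnari et al. (2023) proved that continuous displacement convex functionals are convex along all couplings when $d\ge2$. The coordinates $\nabla\psi$ are those of linearized optimal transport (Mérigot et al., 2020). The entropy of convex functions is due to Bronshtein (1976). It also underlies the $n^{-2/d}$ rate for estimating $W_2^2$ (Chizat et al., 2020), where one covers dual test functions. Inequality (3) lets us cover the measures themselves, simultaneously for all functionals in the class.

Our regret analysis uses minimax duality as in Bubeck et al. (2015), the information method of Russo and Van Roy (2016), its first-order form (Bubeck and Sellke, 2020), and chained mutual information (Asadi et al., 2018).

**Notation.** The symbols $\lesssim,\gtrsim,\asymp$ and the constants $C$ hide factors depending only on $d$. We write $|\cdot|$ for the Euclidean norm, $[n]=\{1,\dots,n\}$, and $M_2(\mu)=\int|x|^2\,d\mu$. The space $\mathcal P_2(\mathbb R^d)$ of probability measures with finite $M_2$ carries the metric $W_2$. Throughout, $S=\kappa T/L$.

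## 2 Brenier Potentials, Stability, and Metric Entropy

This section proves (3). We first define the loss class, then select subgradients with nonnegative divergence, and finally partition the decision space.

### 2.1 Weak Displacement Convexity

**Definition 1.** A functional $F\colon\mathcal P_2(\mathbb R^d)\to\mathbb R$ is *displacement convex* if

$$
s\mapsto F\big(\mathrm{Law}((1-s)X+sY)\big),\qquad s\in[0,1], \tag{4}
$$

is convex whenever $(X,Y)$ is an optimal coupling. The class $\mathfrak E(L,\kappa)$ consists of the $L$-Lipschitz functionals $\mathcal E$ for which $\mathcal E+\frac\kappa2M_2$ is displacement convex.

Along a geodesic, $M_2$ has second derivative $2W_2^2$. So this is the $(-\kappa)$-convexity of Ambrosio et al. (2005).

**Example 1.** The class contains the potential functional $\int V\,d\mu$ if $V$ is $L$-Lipschitz and $\nabla^2V\succeq-\kappa I$. It contains the interaction functional $\iint W(x-y)\,d\mu\,d\mu$ if $W$ is $\frac L2$-Lipschitz and $\nabla^2W\succeq-\frac\kappa2I$, which allows smooth repulsion. It is closed under averages and finite maxima.

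**Lemma 1** (Cavagnari et al., 2023, Section 9). *Let $d\ge2$, and let $F$ be continuous and displacement convex. Then (4) is convex for every square-integrable pair $(X,Y)$.*

Appendix B.1 recalls the short proof.

### 2.2 Expanding Subgradients and Stability

Let $\rho$ be the probability measure on $\Omega$ with density $w(u)=\prod_{i=1}^d2\sin^2(\pi u_i)$. This density vanishes on the boundary and satisfies

$$
\int_\Omega\frac{|\nabla w|^2}{w}\,du=4\pi^2d. \tag{5}
$$

Write $\mathbb H=L^2(\rho;\mathbb R^d)$, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$.

Let $\Psi$ be the set of continuous convex functions $\psi$ on $\Omega$ with $\psi(0)=0$ and $\nabla\psi\in\Omega$ almost everywhere. Its members are $\sqrt d$-Lipschitz, and $\Psi$ is convex and compact in the uniform norm. By Brenier's theorem (Brenier, 1991), every measure in $\mathcal P(\Omega)$ equals $\mu_\psi=(\nabla\psi)_\#\rho$ for some $\psi\in\Psi$.

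**Definition 2.** A field $g\in\mathbb H$ is *expanding* if $\int g\cdot\nabla f\,du\le0$ for every Lipschitz $f\ge0$ with compact support in the interior of $\Omega$.

In other words, $\operatorname{div}g\ge0$. Weak limits of expanding fields are expanding, because $\nabla f/w\in\mathbb H$. The gradient of each $\psi\in\Psi$ is expanding, as one sees by mollification.

**Lemma 2.** *If $g$ is expanding and $h$ is Lipschitz on $\Omega$, then*
$$
|\langle g,\nabla h\rangle|\le4\pi\sqrt d\,\|g\|\,\|h\|_\infty.
$$

*Proof.* First let $h\ge0$. Testing with $f=h\,[w-\varepsilon]_+$ and using Cauchy–Schwarz with (5) gives

$$
\int[w-\varepsilon]_+\,g\cdot\nabla h\,du\le\|h\|_\infty\int|g|\,|\nabla w|\,du\le2\pi\sqrt d\,\|g\|\,\|h\|_\infty.
$$

The left side tends to $\langle g,\nabla h\rangle$ as $\varepsilon\downarrow0$. For general $h$, apply this bound to $\|h\|_\infty\pm h$. ∎

Taking $g=\nabla\psi$ and $g=\nabla\varphi$ yields a weighted form of a known inequality (see Mérigot et al., 2020):

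$$
\|\nabla\psi-\nabla\varphi\|^2\le8\pi d\,\|\psi-\varphi\|_\infty\qquad(\psi,\varphi\in\Psi). \tag{6}
$$

The next lemma shows that Lemma 2 also applies to subgradients of the loss.

**Lemma 3** (Expanding selection). *Let $d\ge2$. Let $F$ be continuous, displacement convex, and $\Lambda$-Lipschitz on $\{M_2\le4d\}$. Then $G(x)=F(x_\#\rho)$ is convex on $\mathbb H$. For each $\psi\in\Psi$, it has an expanding subgradient $g_\psi$ at $\nabla\psi$ with $\|g_\psi\|\le\Lambda$.*

*Proof.* Convexity follows from Lemma 1. Since $W_2(x_\#\rho,y_\#\rho)\le\|x-y\|$, the function $G$ is $\Lambda$-Lipschitz on the ball of radius $2\sqrt d$. At interior points of this ball, subgradients therefore exist and have norm at most $\Lambda$.

First let $x=\nabla\psi$, where $\psi$ is smooth and strongly convex on $\mathbb R^d$ and $\|x\|<2\sqrt d$. Let $g$ be any subgradient at $x$.

*The pair $(x,g)$ is monotone.* Suppose that $(a,p)$ and $(a',p')$ lie in the support of $(x,g)_\#\rho$, with $(p-p')\cdot(a-a')<0$. For small $\delta$, choose disjoint sets $A,A'$ of equal positive $\rho$-measure on which $(x,g)$ is within $\delta$ of these two points. Let $\tau$ be a $\rho$-preserving map that exchanges $A$ and $A'$ and fixes everything else. Then $G(x\circ\tau)=G(x)$, so

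$$
0\ge\langle g,x\circ\tau-x\rangle=\rho(A)\big(-(p-p')\cdot(a-a')+O(\delta)\big).
$$

This is a contradiction for small $\delta$.

*The field $g$ is expanding.* The map $\nabla\psi$ is a diffeomorphism. On the image of the open cube, $\xi=g\circ(\nabla\psi)^{-1}$ is locally integrable, and it is monotone outside a Lebesgue null set. Its mollifications $\xi_\varepsilon$ are monotone where defined, so $D\xi_\varepsilon$ has positive semidefinite symmetric part. The matrix $\nabla^2\psi$ is symmetric and positive definite. Hence

$$
\operatorname{div}(\xi_\varepsilon\circ\nabla\psi)=\operatorname{tr}\big(D\xi_\varepsilon(\nabla\psi)\,\nabla^2\psi\big)\ge0.
$$

Since $\xi_\varepsilon\circ\nabla\psi\to g$ locally in $L^1$, the field $g$ is expanding.

*General potentials.* Extend $\psi\in\Psi$ to a convex $\sqrt d$-Lipschitz function on $\mathbb R^d$, mollify it at scale $1/n$, and add $|u|^2/n$. The gradients of the resulting functions converge to $\nabla\psi$ boundedly and almost everywhere, hence in $\mathbb H$. For large $n$, the subgradients of $G$ at these points are expanding and have norm at most $\Lambda$. Any weak cluster point is a subgradient at $\nabla\psi$ with the same two properties. ∎

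**Theorem 1** (Stability). *Under the assumptions of Lemma 3, all $\psi,\varphi\in\Psi$ satisfy*

$$
|F(\mu_\varphi)-F(\mu_\psi)|\le4\pi\sqrt d\,\Lambda\,\|\varphi-\psi\|_\infty, \tag{7}
$$

$$
0\le F(\mu_\varphi)-F(\mu_\psi)-\langle g_\psi,\nabla\varphi-\nabla\psi\rangle\le8\pi\sqrt d\,\Lambda\,\|\varphi-\psi\|_\infty. \tag{8}
$$

*Proof.* The subgradient inequalities give

$$
\langle g_\psi,\nabla(\varphi-\psi)\rangle\le F(\mu_\varphi)-F(\mu_\psi)\le\langle g_\varphi,\nabla(\varphi-\psi)\rangle.
$$

Apply Lemma 2 to both ends. ∎

**Remark 1.** The theorem requires no regularity of the measures, but it fails on the line. There $F(\mu_\psi)=\langle\sin(k\,\cdot),\psi'\rangle$ is $1$-Lipschitz and affine along geodesics. For $\psi=u^2/4$ and $\varphi=\psi+(1-\cos ku)/(4k^2)$, its values differ by order $k^{-1}$, while $\|\varphi-\psi\|_\infty\asymp k^{-2}$.

### 2.3 Connections to Metric Entropy

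Bronshtein's theorem states that the convex functions on $\Omega$ with a given uniform bound and Lipschitz constant can be covered by $\exp(O(\varepsilon^{-d/2}))$ uniform balls of radius $\varepsilon\le1$ (Bronshtein, 1976; see also Guntuboyina and Sen, 2013). We identify $\Psi$ with

$$
K=\{\nabla\psi:\psi\in\Psi\}\subset\mathbb H.
$$

This set is convex, and it is compact by (6).

**Lemma 4.** *There are nested finite partitions $\mathcal A_0=\{K\},\mathcal A_1,\mathcal A_2,\dots$ of $K$ with $h_k:=\log|\mathcal A_k|\le C2^{kd}$. The convex hull of each cell of $\mathcal A_k$ has diameter at most $C4^{-k}$ in the uniform norm of the potentials, and at most $r_k:=C2^{-k}$ in $\mathbb H$.*

*Proof.* For each $j\ge1$, turn a Bronshtein cover of radius $4^{-j}$ into a partition. Let $\mathcal A_k$ be the common refinement of the first $k$ of these. Then $h_k\le C\sum_{j\le k}2^{jd}$. Taking convex hulls preserves diameters, and (6) gives the last claim. ∎

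**Corollary 1.** *Let $d\ge2$, and equip $\mathcal P(\Omega)$ with the distance $\sup_{\mathcal E\in\mathfrak E(1,1)}|\mathcal E(\mu)-\mathcal E(\nu)|$. As $\varepsilon\to0$, the logarithm of its $\varepsilon$-covering number is of order $\varepsilon^{-d/2}$.*

*Proof.* For the upper bound, apply (7) to $\mathcal E+\frac12M_2$ and to $\frac12M_2$, and use Bronshtein's theorem. For the lower bound, Lemma 5 below gives $e^{n^d/16}$ measures that are separated by $1/(C_0n^2)$ by the functionals $\Phi_B/(C_0n^2)\in\mathfrak E(1,1)$. ∎

## 3 Minimax Regret with Weakly Displacement Convex Losses

We assume $0\le\kappa\le L$ in this section. This does not affect the exponent of $T$ for fixed parameters, because $\mathfrak E(L,L)\subset\mathfrak E(L,\kappa)\subset\mathfrak E(\kappa,\kappa)$ when $\kappa>L$.

### 3.1 Hub Configurations and the Lower Bound

Divide $\Omega$ into $N=n^d$ equal cubes, and call their centers $z_1,\dots,z_N$ hubs. For $B\subset[N]$, let $\nu_B$ be the uniform measure on $\{z_i:i\in B\}$. The next lemma lets the adversary assign values freely to exponentially many of these configurations.

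**Lemma 5.** *Let $n$ be even and $N\ge100$. There are a constant $C_0=C_0(d)\ge1$, a family $\mathcal B$ of at least $e^{N/16}$ subsets of $[N]$ of size $N/2$, and functionals $\Phi_B\colon\mathcal P_2(\mathbb R^d)\to[0,1]$ with the following properties.*

1. *$\Phi_B(\nu_{B'})=\mathbf 1\{B=B'\}$ for $B,B'\in\mathcal B$.*
2. *$\Phi_B(\mu)=0$ if $\mu$ is supported on at most $N/4$ points.*
3. *Let $\Phi=\sum_B\epsilon_B\Phi_B$ with $|\epsilon_B|\le1$. For a square-integrable pair $(X,V)$, put $\mu_s=\mathrm{Law}(X+sV)$ and $e(s)=\mathbb E\big[|V|^2\mathbf 1\{X+sV\in\Omega\}\big]$. Then $s\mapsto\Phi(\mu_s)$ is $C^2$, and*
$$
\Big|\frac{d}{ds}\Phi(\mu_s)\Big|\le C_0\,n\sqrt{e(s)},\qquad\Big|\frac{d^2}{ds^2}\Phi(\mu_s)\Big|\le C_0\,n^2e(s).
$$

Values of size $n^{-2}$ are thus compatible with bounded second derivatives. The adversary draws them at random in a fraction $\kappa/L$ of the rounds. When $N\asymp S$, some configuration is likely to be favored in all of those rounds. This gives the following bound, proved together with the lemma in Appendices A.1 and A.2.

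**Theorem 2** (Lower bound). *For every $d$ we have $R_T(L,\kappa)\gtrsim L\sqrt T$. For $d\ge3$,*
$$
R_T(L,\kappa)\gtrsim L\sqrt T+L\,S^{1-2/d}.
$$

**Remark 2.** The losses in the proof are i.i.d., and their second derivatives along unit-speed geodesics are $O(L)$ in absolute value. They have mean zero at every measure in $\mathcal P_2(\mathbb R^d)$. So neither assuming smoothness nor letting the player leave $\Omega$ would help.

### 3.2 Exploration by Levels and the Upper Bound

It suffices to play well against a known distribution of loss sequences. Appendix B.2 proves this standard reduction.

**Lemma 6.** *Let $\mathfrak L$ be a uniformly Lipschitz class of functions on $K$. Suppose that for every finitely supported prior on $\mathfrak L^T$, some strategy has expected regret at most $R$. Then the minimax regret is at most $R$.*

A decision $x\in K$ stands for the measure $x_\#\rho$. Write its loss as

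$$
\ell_t(x)=\mathcal E_t(x_\#\rho)=G_t(x)-\tfrac\kappa2\|x\|^2.
$$

Then $G_t$ is convex on $K$. For $d\ge2$ this is Lemma 1, and for $d=1$ segments in $K$ are geodesics.

Fix a prior and a depth $J\ge0$. Let $x^*$ minimize $\sum_t\ell_t$ over $K$, chosen as a function of the loss sequence. Let $Z_k$ be the cell of $\mathcal A_k$ that contains $x^*$. Let $\mathcal F_t=\sigma(\ell_1,\dots,\ell_t)$, and write $\mathbb E_t$ for expectation given $\mathcal F_{t-1}$.

**Definition 3** (Exploration by levels). In round $t$, put $\bar G=\mathbb E_tG_t$ and $x_k^t=\mathbb E[x^*\mid\mathcal F_{t-1},Z_k]$ for $0\le k\le J$. For $k<J$, put

$$
u_k=\mathbb E_t\big[\bar G(x^t_{k+1})-\bar G(x^t_k)\big],\qquad v_k=\mathbb E_t\|x^t_{k+1}-x^t_k\|^2.
$$

Choose $j\in\{0,\dots,J\}$ to minimize $\sum_{k<j}(u_k-\kappa v_k)$. Play a fresh sample from the law of $x_j^t$ given $\mathcal F_{t-1}$.

The player therefore samples a cell at level $j$ and averages within it. Going one level deeper raises the convex part of the loss by $u_k$ and lowers the concave part by $\kappa v_k/2$. The rule compares these two effects with a factor of two to spare. Appendix A.3 proves the resulting bound.

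**Theorem 3** (Upper bound).
$$
R_T(L,\kappa)\lesssim
\begin{cases}
L\sqrt T, & d\le3,\\
L\sqrt T+L\sqrt S\log(2+S), & d=4,\\
L\sqrt T+L\,S^{1-2/d}, & d\ge5.
\end{cases}
$$

**Remark 3.** For $d\ge5$, Theorems 2 and 3 show that regret $O(L\sqrt T)$ is attainable if and only if $\kappa/L=O\big(T^{-(d-4)/(2d-4)}\big)$.

**Remark 4.** The exponent depends on Theorem 1. If we treated $K$ as an arbitrary convex subset of a Hilbert space with the same entropy, the proof with $\kappa=L=1$ would give $\sqrt T\log T$ for $d=3$ and $T^{1-2/(d+1)}$ for $d\ge4$.

### 3.3 Further Extensions

**Finitely many particles.** The algorithms of Guo et al. (2022, Section 3) play measures $\frac1m\sum_{i=1}^m\delta_{y_i}$. Let $R_T^{(m)}$ be the minimax regret of players restricted to such measures, with the same feedback and comparators as before.

**Theorem 4.** *For $d\ge2$ and all $m\ge1$,*
$$
R_T^{(m)}(L,\kappa)\asymp R_T(L,\kappa)+\kappa\,T\,m^{-2/d}.
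$$

For $\kappa=L$, the number of particles needed for the optimal rate is therefore of order $T^{1/2}$ when $d=2$, $T^{3/4}$ when $d=3$, and $T$ when $d\ge5$. The proof is in Appendix B.3.

**Differences of convex functionals.** Inequality (7) is unchanged when $F$ is replaced by $-F$. It therefore covers a larger class of losses.

**Theorem 5.** *Let $d\ge2$. Suppose that each loss is the difference of two functionals satisfying the assumptions of Lemma 3 with $\Lambda=L$. Then the bounds of Theorem 3 hold with $S=T$.*

The proof is also in Appendix B.3. For suitable $L$, this class includes the two-target potentials $\min\{|x-a|^2,|x-b|^2\}$ simulated by Guo et al. It also includes the cost $W_2^2(\mu,\sigma_t)$ of serving a demand $\sigma_t\in\mathcal P(\Omega)$, since $M_2-W_2^2(\cdot,\sigma_t)$ is displacement convex (Ambrosio et al., 2005, Theorem 7.3.2). Such terms may be added to any loss from Example 1.

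**Randomization is necessary.** Let $a(\mu)$ be the mean of the first coordinate under $\mu$. Against a deterministic player, take
$$
\mathcal E_t(\mu)=\kappa\cos\big(a(\mu)-a(\mu_t)\big)\in\mathfrak E(L,\kappa).
$$
The player pays $\kappa$ in each round. The Dirac masses at $0$ and at $(1,0,\dots,0)$ pay at most $\kappa\cos\frac12$ on average. So every deterministic rule, including the minimal selection update, has regret at least $(1-\cos\frac12)\kappa T$.

**The Lipschitz condition alone is not enough.** Run the proof of Theorem 2 with every round active and with the $L$-Lipschitz losses $L\Phi^t/(C_0n)$. The regret is then $\gtrsim LT^{1-1/d}$. In particular, the second rate in (1) cannot be improved without an assumption such as weak convexity.

## 4 Discussion

The $\sqrt T$ guarantee for OLT extends to every fixed negative convexity parameter in dimensions up to three. In dimensions five and higher, the best possible extension is (2).

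Two limitations remain. First, our bounds for $d=4$ differ by a logarithmic factor unless $\kappa\lesssim L/\log^2(2+T)$, and we do not know which is correct. Second, the upper bounds are information-theoretic. The strategy uses full feedback, may move far between rounds, and is not computationally efficient. It would be useful to know whether a practical particle method attains $\sqrt T$ regret in the plane.

## A Proofs of the Regret Bounds in Section 3

### A.1 Proof of Lemma 5

Let $\mathcal B$ be a maximal family of subsets of size $N/2$ whose pairwise symmetric differences have more than $N/4$ elements. By Hoeffding's inequality, a Hamming ball of radius $N/4$ contains at most $2^Ne^{-N/8}$ sets. There are at least $2^N/(N+1)$ sets of size $N/2$. Hence $|\mathcal B|\ge e^{N/8}/(N+1)\ge e^{N/16}$.

Fix three smooth functions with values in $[0,1]$:

- $\zeta$ on $\mathbb R^d$, compactly supported in $(-\frac12,\frac12)^d$, with $\zeta(0)=1$;
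- $\theta$ on $\mathbb R$, with $\theta(0)=0$ and $\theta(a)=1$ for $|a|\ge\frac12$;
- $\chi$ on $\mathbb R$, with $\chi(0)=1$ and $\chi=0$ on $[\frac1{10},\infty)$.

Put $\zeta_i(x)=\zeta(n(x-z_i))$, and define

$$
a_i(\mu)=\frac N2\int\zeta_i^2\,d\mu,\qquad D_B(\mu)=\frac1N\sum_{i=1}^N\theta\big(a_i(\mu)-\mathbf 1\{i\in B\}\big),\qquad\Phi_B=\chi(D_B).
$$

Since $\theta(a)+\theta(a-1)\ge1$ for all $a$, distinct $B,B'\in\mathcal B$ satisfy $D_B+D_{B'}>\frac14$ everywhere. Thus at any $\mu$, at most one $B$ has $D_B(\mu)\le\frac1{10}$.

We have $a_i(\nu_B)=\mathbf 1\{i\in B\}$, so $D_B(\nu_B)=0$. This proves property 1. If $\mu$ is supported on at most $N/4$ points, then $a_i(\mu)=0$ for at least $N/4$ indices $i\in B$. Hence $D_B(\mu)\ge\frac14$, which proves property 2.

For property 3, let dots denote derivatives in $s$. Let $e_i$ be the part of $e(s)$ coming from the open cube around $z_i$, so that $\sum_ie_i\le e(s)$. By Cauchy–Schwarz,

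$$
\dot a_i^{\,2}=N^2\big(\mathbb E[\zeta_i\nabla\zeta_i\cdot V]\big)^2\le CNn^2a_ie_i,\qquad|\ddot a_i|\le CNn^2e_i.
$$

The derivatives $\theta'$ and $\theta''$ in the $i$th term of $D_B$ vanish unless $a_i\le\frac32$. Therefore

$$
\dot D_B^{\,2}\le\frac1N\sum_i(\theta')^2\,\dot a_i^{\,2}\le Cn^2e(s),\qquad
|\ddot D_B|\le\frac1N\sum_i\big(|\theta''|\,\dot a_i^{\,2}+|\theta'|\,|\ddot a_i|\big)\le Cn^2e(s).
$$

The chain rule gives the required bounds for each $\Phi_B$. At each $s$, at most one $B$ contributes to the derivatives of $\Phi$, so the same bounds hold for $\Phi$. ∎

### A.2 Proof of Theorem 2

We use i.i.d. losses with mean zero at every measure. Every player then has expected total loss zero, so

$$
R_T\ge-\mathbb E\min_{\nu\in\mathcal P(\Omega)}\sum_t\mathcal E_t(\nu).
$$

The losses $\mathcal E_t(\mu)=L\epsilon_t\int x_1\,d\mu$, with independent uniform signs $\epsilon_t$, give $R_T\ge\frac L2\mathbb E|\sum_t\epsilon_t|\gtrsim L\sqrt T$. This also proves the second claim when $S<1$.

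Now assume $S\ge1$. Let $n$ be the smallest even integer with $n^d\ge100S$. Then $n\asymp S^{1/d}$ and $|\mathcal B|\ge2^{4S+1}$.

*The losses.* Let $\mathcal V(\mu)=\int\sqrt{1+|x|^2}\,d\mu$. The integrand is $1$-Lipschitz. Its Hessian lies between $0$ and $I$, and is at least $(1+d)^{-3/2}I$ on $\Omega$. Put $c_0=(1+d)^{-3/2}/C_0$ and $q=\kappa/L$.

Draw independent Bernoulli($q$) variables $\sigma_t$ and independent uniform signs $\epsilon_B^t$. Call round $t$ active if $\sigma_t=1$. With $\Phi^t=\sum_B\epsilon_B^t\Phi_B$, set

$$
\mathcal E_t=\frac L2\Big[\sigma_t\big(\mathcal V+c_0n^{-2}\Phi^t\big)-q\,\mathcal V\Big].
$$

These losses have mean zero. By property 3 of Lemma 5, the functional $c_0n^{-2}\Phi^t$ is $1$-Lipschitz. Since $|\sigma_t-q|\le1$, the loss $\mathcal E_t$ is $L$-Lipschitz. Property 3 also shows that $\mathcal V+c_0n^{-2}\Phi^t$ is displacement convex. The functional $\frac\kappa2(M_2-\mathcal V)$ is displacement convex as well. Hence $\mathcal E_t\in\mathfrak E(L,\kappa)$.

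*The comparator.* Let $B^*$ maximize $Y_B=-\sum_t\sigma_t\epsilon_B^t$, with ties broken uniformly at random. Given $\sigma=(\sigma_t)_t$, the set $B^*$ is uniform on $\mathcal B$ by symmetry. It is therefore independent of $\sigma$, and $\mathbb E\sum_t(\sigma_t-q)\mathcal V(\nu_{B^*})=0$. By property 1,

$$
R_T\ge\frac{c_0L}{2n^2}\,\mathbb E\max_BY_B.
$$

Let $A=\sum_t\sigma_t$ and condition on $\sigma$. The conditional mean of $\max_BY_B$ is always nonnegative. If $A\le4S$, the probability that no $B$ has $Y_B=A$ is $(1-2^{-A})^{|\mathcal B|}\le e^{-2}$. In that case the conditional mean is at least $(1-2e^{-2})A\ge A/2$. Finally,

$$
\mathbb E\big[A\,\mathbf 1\{A\le4S\}\big]\ge S-\frac{\mathbb EA^2}{4S}\ge S-\frac{S+S^2}{4S}\ge\frac S2.
$$

Thus $R_T\ge c_0LS/(8n^2)\gtrsim LS^{1-2/d}$. ∎

### A.3 Proof of Theorem 3

*Subgradients.* Put $\Lambda=(1+2\sqrt d)L$, so that $\mathcal E_t+\frac\kappa2M_2$ is $\Lambda$-Lipschitz on $\{M_2\le4d\}$. For each loss in the support of the prior, fix subgradients $g_t(x)$ of $G_t$ with $\|g_t(x)\|\le\Lambda$. Define

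$$
\beta_t(x,y)=G_t(y)-G_t(x)-\langle g_t(x),y-x\rangle\ge0.
$$

The subgradients can be chosen so that, for $x,y$ in the convex hull of one cell of $\mathcal A_k$,

$$
\beta_t(x,y)\le b_k:=
\begin{cases}
CL4^{-k},&d\ge2,\\
CL2^{-k},&d=1.
\end{cases} \tag{9}
$$

For $d\ge2$ this follows from (8) and Lemma 4. For $d=1$, take subgradients of a convex $\Lambda$-Lipschitz extension of $G_t$ from $K$ to $\mathbb H$. Then $\beta_t\le2\Lambda r_k$.

*Change of measure.* For probability measures $P\ll P'$ on a finite set and a function $0\le f\le b$,

$$
\mathbb E_Pf\ge\mathbb E_{P'}f-\sqrt{2b\,\mathbb E_{P'}f\cdot\mathrm{KL}(P\|P')}. \tag{10}
$$

Indeed, the variational formula for relative entropy gives, for every $\eta>0$,

$$
-\eta\,\mathbb E_Pf\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^{-\eta f}\le\mathrm{KL}(P\|P')-\eta\,\mathbb E_{P'}f+\tfrac12\eta^2b\,\mathbb E_{P'}f.
$$

Optimizing over $\eta$ proves (10).

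Let $I_k^t$ be the mutual information between $\ell_t$ and $Z_k$ under their law given $\mathcal F_{t-1}$. By the chain rule,

$$
\sum_{t=1}^T\mathbb EI_k^t\le h_k. \tag{11}
$$

*One round.* Fix $t$, condition on $\mathcal F_{t-1}$, and drop the superscript $t$. The sequence $x_0,\dots,x_J$ is a martingale, and $x_0$ is constant. Put $x_{J+1}=x^*$. For $i\ge k$, the point $x_i$ lies in the convex hull of $Z_k$.

Playing a fresh sample of $x_k$ has expected loss

$$
c_k=\mathbb E_t\big[\bar G(x_k)-\tfrac\kappa2\|x_k\|^2\big],\qquad\text{and}\qquad c_{k+1}-c_k=u_k-\tfrac\kappa2v_k.
$$

For $k<J$, the quantity $\beta_t(x_k,x_{k+1})$ is a function of $(\ell_t,Z_{k+1})$ with values in $[0,b_k]$. Under the product of the laws of $\ell_t$ and $Z_{k+1}$, its linear term has mean zero by the martingale property. Its mean under that product law is therefore $u_k$. In particular $u_k\ge0$, and (10) gives

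$$
\mathbb E_t\,\beta_t(x_k,x_{k+1})\ge u_k-\sqrt{2b_ku_kI_{k+1}}.
$$

Telescoping yields

$$
G_t(x^*)=G_t(x_0)+\sum_{k=0}^J\beta_t(x_k,x_{k+1})+\Gamma_t,\qquad\Gamma_t:=\sum_{k=0}^J\langle g_t(x_k),x_{k+1}-x_k\rangle.
$$

Drop the nonnegative term $\beta_t(x_J,x^*)$, and use $\mathbb E_t\|x^*\|^2\le\mathbb E_t\|x_J\|^2+r_J^2$. We obtain

$$
\mathbb E_t\,\ell_t(x^*)\ge c_J-\sum_{k<J}\sqrt{2b_ku_kI_{k+1}}+\mathbb E_t\Gamma_t-\tfrac\kappa2r_J^2. \tag{12}
$$

Now use the choice of $j$ in Definition 3. Comparing $j$ with a level $k<j$ gives

$$
u_k\le\sum_{i=k}^{j-1}u_i\le\kappa\sum_{i=k}^{j-1}v_i=\kappa\,\mathbb E_t\|x_j-x_k\|^2\le\kappa r_k^2. \tag{13}
$$

Comparing $j$ with $J$ gives $\kappa\sum_{k=j}^{J-1}v_k\le\sum_{k=j}^{J-1}u_k$, and hence

$$
c_J-c_j\ge\tfrac12\sum_{k=j}^{J-1}u_k. \tag{14}
$$

In (12), bound the terms with $k<j$ using (13). For $k\ge j$, use $\sqrt{2b_ku_kI_{k+1}}\le u_k/2+b_kI_{k+1}$, and absorb the terms $u_k/2$ using (14). The regret in round $t$ then satisfies

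$$
c_j-\mathbb E_t\,\ell_t(x^*)\le\sum_{k<J}\Big(r_k\sqrt{2\kappa b_kI^t_{k+1}}+b_kI^t_{k+1}\Big)+\tfrac\kappa2r_J^2-\mathbb E_t\Gamma_t. \tag{15}
$$

*The linear terms.* Summation by parts gives

$$
\Gamma_t=\sum_{k=0}^J\langle\gamma_k^t,x^*-x_k^t\rangle,
$$

where $\gamma_0^t=g_t(x_0^t)$ and $\gamma_k^t=g_t(x_k^t)-g_t(x_{k-1}^t)$ for $k\ge1$. Each $\gamma_k^t$ has norm at most $2\Lambda$ and is determined by $\mathcal F_t$ and $Z_k$. Hence

$$
\mathbb E\langle\gamma_k^t,x^*-x_k^t\rangle=\mathbb E\langle\gamma_k^t,x_k^{t+1}-x_k^t\rangle.
$$

For fixed $k$, the sequence $(x_k^t)_{t\le T+1}$ is a martingale in $t$ that stays in the convex hull of $Z_k$. So $\sum_t\mathbb E\|x_k^{t+1}-x_k^t\|^2\le r_k^2$. By Cauchy–Schwarz,

$$
\Big|\sum_t\mathbb E\Gamma_t\Big|\le2\Lambda\sqrt T\sum_{k=0}^Jr_k\lesssim L\sqrt T.
$$

*Summation.* Sum (15) over $t$, and apply (11) and Cauchy–Schwarz. The resulting bound does not depend on the prior, so Lemma 6 gives

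$$
R_T\lesssim L\sqrt T+\kappa Tr_J^2+\sum_{k<J}\Big(r_k\sqrt{\kappa b_kTh_{k+1}}+b_kh_{k+1}\Big). \tag{16}
$$

Let $J\ge0$ be the least integer with $2^{Jd}\ge S$. If $S\le1$, then $J=0$ and (16) is $O(L\sqrt T)$. Assume $S>1$, so that $2^{Jd}\asymp S$.

For $d\ge2$, insert $r_k\asymp2^{-k}$, $b_k\asymp L4^{-k}$ and $h_{k+1}\lesssim2^{kd}$. Since $2^{kd}<S$ for $k<J$,

$$
\frac{R_T}{L}\lesssim\sqrt T+S4^{-J}+\sum_{k<J}\Big(\sqrt S\,2^{k(d/2-2)}+2^{k(d-2)}\Big)\lesssim\sqrt T+\sqrt S\sum_{k=0}^J2^{k(d/2-2)}.
$$

The last sum is $O(1)$ for $d\le3$, $O(\log(2+S))$ for $d=4$, and $O(S^{1/2-2/d})$ for $d\ge5$. Since $S\le T$, this proves the theorem for $d\ge2$.

For $d=1$, (9) and (16) give $R_T/L\lesssim\sqrt T+1+\sum_{k<J}(\sqrt S\,2^{-k}+1)\lesssim\sqrt T$. ∎

## B Supplementary Explanations

### B.1 Proof of Lemma 1

We follow the idea of Cavagnari et al. (2023). First let $(X,Y)$ be uniform on finitely many pairs $(x_i,y_i)$, with $x_i-x_j$ and $y_i-y_j$ linearly independent for $i\ne j$. The points $x_i(s)=(1-s)x_i+sy_i$ never collide. Their mutual distances are therefore at least some $\delta>0$ for all $s\in[0,1]$.

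Suppose $|s-s'|\max_i|y_i-x_i|<\delta/2$. Then $x_i(s')$ is the nearest point to $x_i(s)$ among the $x_j(s')$, so matching equal indices is an optimal coupling. Thus (4) is convex on every sufficiently short interval, and hence on $[0,1]$.

Since $d\ge2$, such laws are dense in $\mathcal P_2(\mathbb R^{2d})$. The general case follows from the continuity of $F$. ∎

### B.2 Proof of Lemma 6

Fix $\varepsilon>0$. By the Arzelà–Ascoli theorem, there is a finite $\mathfrak L_0\subset\mathfrak L$ that approximates every loss uniformly within $\varepsilon$, up to an additive constant. Choose a finite net $K_0\subset K$ such that rounding to $K_0$ changes every loss by at most $\varepsilon$.

Restrict the losses to $\mathfrak L_0$ and the player's decisions to $K_0$, keeping comparators in $K$. Both sides now have finitely many pure strategies. Against each mixed strategy of the adversary, the player can achieve regret at most $R+T\varepsilon$. By von Neumann's minimax theorem, one randomized strategy achieves this against every sequence in $\mathfrak L_0^T$.

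Running that strategy on approximations of the observed losses gives regret at most $R+3T\varepsilon$ on $\mathfrak L^T$. Let $\varepsilon\downarrow0$. ∎

### B.3 Results in Subsection 3.3

*Proof of Theorem 4.* Clearly $R_T^{(m)}\ge R_T$. For the other lower bound, take the smallest even $n$ with $n^d\ge\max\{100,4m\}$, and fix $B\in\mathcal B$. In every round, use the loss $-\kappa\Phi_B/(C_0n^2)$, which lies in $\mathfrak E(L,\kappa)$. By Lemma 5, every $m$-particle measure has loss zero, while $\nu_B$ has loss $-\kappa/(C_0n^2)$. Hence $R_T^{(m)}\gtrsim\kappa Tm^{-2/d}$.

For the upper bound, it suffices to assign to each $\mu\in\mathcal P(\Omega)$ an $m$-particle measure $\mu'\in\mathcal P(\Omega)$ such that

$$
\mathcal E(\mu')\le\mathcal E(\mu)+C\kappa m^{-2/d}\qquad\text{for all }\mathcal E\in\mathfrak E(L,\kappa). \tag{17}
$$

The player can then simulate an unrestricted strategy and round its decisions.

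Let $\gamma\colon[0,1]\to\Omega$ be the Hilbert curve, a surjection with $|\gamma(a)-\gamma(b)|\le C|a-b|^{1/d}$. Lift $\mu$ to $[0,1]$ by a Borel right inverse of $\gamma$, and let $f$ be the quantile function of the lift. If $U$ is uniform on $(0,1)$, then $X=\gamma(f(U))$ has law $\mu$. Put

$$
I=\lceil mU\rceil,\qquad Y=\mathbb E[X\mid I],\qquad\mu'=\mathrm{Law}(Y).
$$

On $\{I=i\}$, the variable $f(U)$ lies in an interval of length $l_i$, and $\sum_il_i\le1$. Since $2/d\le1$, concavity gives

$$
M_2(\mu)-M_2(\mu')=\mathbb E|X-Y|^2\le\frac Cm\sum_{i=1}^ml_i^{2/d}\le Cm^{-2/d}.
$$

Let $F=\mathcal E+\frac\kappa2M_2$, and let $X_1,X_2,\dots$ be conditionally independent copies of $X$ given $I$. By Lemma 1 and induction, $F\big(\mathrm{Law}(\frac1k\sum_{i\le k}X_i)\big)\le F(\mu)$. These averages converge to $Y$ in $L^2$, so $F(\mu')\le F(\mu)$. Together with the last display, this proves (17). ∎

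*Proof of Theorem 5.* By (7) and Lemma 4, each loss varies by at most $\omega_k=CL4^{-k}$ on each cell of $\mathcal A_k$. Given a prior, play a fresh sample from the law of $x^*$ given $\mathcal F_{t-1}$.

Fix a representative point in each cell, and let $y_k$ be the representative of $Z_k$. Then $y_0$ is constant, and $|\ell_t(x^*)-\ell_t(y_J)|\le\omega_J$. Apply (10) to

$$
f=\ell_t(y_{k+1})-\ell_t(y_k)+\omega_k\in[0,2\omega_k],
$$

comparing the joint conditional law of $(\ell_t,Z_{k+1})$ with the product of its marginals. Summing over $k<J$ bounds the regret in round $t$ by

$$
2\omega_J+\sum_{k<J}2\omega_k\sqrt{2I_{k+1}^t}.
$$

By (11) and Lemma 6, the minimax regret is at most a constant times

$$
LT4^{-J}+L\sqrt T\sum_{k<J}2^{k(d/2-2)}.
$$

Taking the least $J$ with $2^{Jd}\ge T$ gives the three stated rates. ∎
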